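# Worst-Case Limits on Refining the Deterministic Linear Program for Network Revenue Management with Customer Choice Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what share of the gap between the choice-based deterministic linear program and the optimal total expected revenue can be closed by a refined linear program. For an absolute constant γ > 0, we construct arbitrarily large networks with N flight legs and itineraries that have the following property. Every linear program that has at most $2^{N^\gamma}$ inequalities, uses the fares only in its objective function and is an upper bound for all fares closes less than a share $N^{-\gamma}$ of the gap at some fares. This needs no complexity assumption, and it holds at every common scaling of the capacities and the planning horizon. The customers follow the logit model with disjoint consideration sets of at most two itineraries, each using at most two legs. Unless P = NP, no polynomial-time upper bound closes a fixed share on all such networks either. In contrast, a polynomial-size linear program asymptotically closes any prescribed share below one under independent demand, and on parallel flights whose total capacity is at most the number of time periods.

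**Keywords:** revenue management; customer choice; linear program; extended formulation

## 1. INTRODUCTION

The standard upper bound for network revenue management with customer choice behavior is the deterministic linear program of Gallego et al. [6] and Liu and van Ryzin [16]. When the capacities and the number of time periods are multiplied by θ, this bound exceeds the optimal total expected revenue by $O(\sqrt\theta)$, and this order can be attained. We refer to the excess as the gap.

Kunnumkal and Topaloglu [14] refine the bound by writing capacity constraints for each leg, itinerary and time period. They work out the computations for the multinomial logit model with disjoint consideration sets, and they report slightly tighter bounds on parallel flights and on a network with one hub. They close by raising the tradeoff between the number of constraints and the strength of the bound.

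In this article, we study this tradeoff over all linear programs whose feasible sets do not depend on the fares. We show that, in the worst case, none of moderate size closes more than a vanishing share of the gap. This is so however the linear program is derived and however large θ is.

The obstacle comes from customer choice. Two offer policies can have the same expected revenue and the same expected capacity consumption, but place the variability of demand on different legs. The cost of variability grows like the square root of the variance, so a good policy concentrates it on a few legs. Choosing these legs is a covering problem, and scaling does not make it easier.

Much work has gone into tightening the deterministic bound. Zhang and Adelman [27] use affine value function approximations, Meissner and Strauss [17] use separable ones, and Vossen and Zhang [25] reduce the resulting linear programs. Kunnumkal and Talluri [12] show that the affine approximation improves the bound by a factor of at most $1+1/\min_i c_i$, where $c_i$ is the capacity of leg $i$. In [13], they show that the affine and separable bounds are NP-hard to compute under the logit model, and they propose compact substitutes. These negative results concern particular approximations and leave open whether another one does much better.

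There are also strong positive results. Under independent demand, the hindsight bound of Talluri and van Ryzin [21] is accurate to $o(\sqrt\theta)$ by Reiman and Wang [19], and to $O(1)$ by Bumpensanti and Wang [2] and Vera and Banerjee [23]. The closest work to ours is by Li, Wang, and Zhang [15]. They observe that optimal solutions of the deterministic linear program can differ in variance, and hence in revenue by order $\sqrt\theta$. For a single logit customer type, they resolve these ties with a second linear program and give a Gaussian benchmark with $O(1)$ error. We show that the ties become intractable with many disjoint customer types.

Our tools come from the theory of extended formulations, initiated by Yannakakis [26] and carried to approximations by Braun et al. [1]. In particular, we adapt the lifting arguments of Chan et al. [4], Göös et al. [8, 9], and Kothari, Meka, and Raghavendra [11].

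Our contributions are as follows. (1) We convert a system of linear inequalities into a network with one hub, whose gap measures the weight of a sparse solution to the system. The analysis covers all adaptive policies. (2) We prove that linear programs with $2^{N^\gamma}$ inequalities cannot always close a share $N^{-\gamma}$ of the gap. This is our main result, and we know of no earlier size lower bound for arbitrary refinements of the deterministic linear program. (3) We prove that the gap is NP-hard to approximate within any constant factor. This covers efficiently computable bounds that use the fares in any way. (4) We show that the size lower bound has no analogue under independent demand, or on parallel flights with total capacity at most the number of time periods.

Section 2 states the problem and Section 3 defines the linear programs that we consider. Section 4 constructs the networks and Section 5 estimates their gap. Sections 6 and 7 prove the two lower bounds. Section 8 treats the tractable cases.

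## 2. PROBLEM FORMULATION

We have a set $\mathcal L$ of flight legs with positive integer capacities $c_i$, a set $\mathcal J$ of itineraries and $\tau$ time periods. Itinerary $j$ has fare $r_j\ge0$ and uses $a_{ij}\in\{0,1\}$ seats on leg $i$. We write $A=(a_{ij})$ and $N=|\mathcal L|+|\mathcal J|$.

At most one customer arrives in each period, independently of the past. A customer of type $l$ arrives with probability $\lambda_l>0$ and considers the itineraries in $\mathcal J_l$. These sets partition $\mathcal J$. If we offer $\mathcal S$, then we sell $j\in\mathcal S\cap\mathcal J_l$ with probability

$$P_j(\mathcal S)=\lambda_l\,\frac{\rho_j}{\rho_0^l+\sum_{j'\in\mathcal S\cap\mathcal J_l}\rho_{j'}},$$

where all preference weights are positive. We call these data, without the fares, a *network*.

For a positive integer θ, the scaled problem has $T=\theta\tau$ periods and capacities $\theta c$. A policy uses the history to choose a set $\mathcal S_t$ in period $t$, offering only itineraries for which seats remain. We let $V^\theta(r)$ be the optimal total expected revenue. The deterministic linear program and its gap are

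$$Z^\theta(r)=\max\big\{r\cdot x:\ x\in T\operatorname{conv}\{P(\mathcal S):\mathcal S\subset\mathcal J\},\ Ax\le\theta c\big\},\qquad \Delta^\theta(r)=Z^\theta(r)-V^\theta(r).$$

The *loss* of a policy is $Z^\theta(r)$ minus its expected revenue. An upper bound $U(r)\ge V^\theta(r)$ *closes a share* ε at $r$ if $Z^\theta(r)-U(r)\ge\varepsilon\,\Delta^\theta(r)$.

For a given policy, we let $X_j(t)$ be the sales of itinerary $j$ through period $t$, and we set

$$Y_j(t)=\sum_{t'\le t}P_j(\mathcal S_{t'}),\qquad M_j(t)=X_j(t)-Y_j(t).$$

Each $M_j$ is a martingale. We omit the time argument when $t=T$.

## 3. LINEAR PROGRAMMING BOUNDS

We fix a network and θ. A *linear programming bound of size $R$* is a function

$$U(r)=\max\{r\cdot x:(x,v)\in\mathcal D\}$$

that satisfies $V^\theta(r)\le U(r)<\infty$ for all $r\ge0$. Here, $\mathcal D$ is a polyhedron described by $R$ inequalities and any number of equations and auxiliary variables $v$. It may depend on the network and θ in any way, but not on $r$.

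The deterministic linear program is of this form, and so is problem (18)–(21) in [14]. The coefficients of both are sums over the customer types, so only the distribution of each $\mathcal S\cap\mathcal J_l$ matters. When $|\mathcal J_l|\le2$ for all $l$, both can therefore be written with size $O(N^2T)$. The definition also covers valid cuts, and the dual of any approximate linear program whose basis functions do not depend on the fares.

The *nonnegative rank* of a matrix is the least number of nonnegative rank one matrices that add up to it. The next lemma is the standard factorization argument of [1, 26].

**LEMMA 1:** Let $U$ be a linear programming bound of size $R$. Take finitely many policies π, with expected sales vectors $x^\pi$, and finitely many fare vectors $r$. The matrix with entries $U(r)-r\cdot x^\pi$ has nonnegative rank at most $R+|\mathcal J|$.

**PROOF:** The vectors dominated by $x$ for some $(x,v)\in\mathcal D$ form a polyhedron. If it did not contain $x^\pi$, a separating hyperplane would give $r\ge0$ with $r\cdot x^\pi>U(r)$. Hence there is $(\hat x^\pi,v^\pi)\in\mathcal D$ with $\hat x^\pi\ge x^\pi$. By duality, $U(r)-r\cdot\hat x^\pi$ is a combination of the $R$ slacks at this point, with nonnegative multipliers that depend only on $r$. Adding $r\cdot(\hat x^\pi-x^\pi)$ contributes $|\mathcal J|$ more terms. □

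## 4. RING NETWORKS

We start with a system $Gh\ge b$ in $n$ variables that has a solution in $\{0,1\}^n$. The entries of $G$ are in $\{-1,0,1\}$, the vector $b$ is integer, and $n_e$ denotes the number of entries $+1$ in row $e$. We let $K$ be an integer that is at least $n$, at least the number of rows, and at least a large absolute constant $K_0$. We set

$$\lambda=\frac1{20K^2},\qquad \tau=20K^{42},\qquad C=\lambda T=\theta K^{40},\qquad \sigma=K\sqrt C.$$

The network has an origin, a hub and a destination. We state its capacities after scaling, and each of them is θ times a positive integer.

### 4.1. Flight Legs and Customer Types

Each column $k$ of $G$ has $4K$ *ring legs* $(k,s)$, $s=0,\dots,4K-1$, each with capacity $C$. Legs with even $s$ fly from the origin to the hub, and the others fly from the hub to the destination.

Column $k$ also has $4K$ *ring types* $(k,s)$, which we call even or odd according to $s$. Type $l=(k,s)$ considers two itineraries. Its *connecting* itinerary uses ring legs $(k,s-1)$ and $(k,s)$, with indices modulo $4K$. Its *nonstop* itinerary uses one leg from the origin to the destination.

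We let $\kappa_l=2K$ if $s=0$ and $\kappa_l=2$ otherwise. Type $l$ arrives with probability $\kappa_l\lambda$. Its weights for the connecting itinerary, the nonstop itinerary and no purchase are $1$, $\kappa_l(2K-1)$ and $\kappa_l-1$.

We write $P_l,X_l,Y_l,M_l$ for the connecting itinerary and add a bar for the nonstop one. Offering only the connecting itinerary gives $P_l=\lambda$, and offering both gives $P_l=\lambda/(2K)$. Every offer satisfies

$$\kappa_lP_l+\bar P_l\le\kappa_l\lambda,\tag{1}$$

with equality for these two offers. The nonstop itineraries are assigned to legs as follows.

- *Pool leg $k$* has capacity $(2K+1)C$. It carries the nonstop itineraries of a set $\Gamma_k$ of types, consisting of $(k,0)$ and $K$ odd types of column $k$. It also carries a *local* itinerary. This is the only itinerary of a further type, which has arrival probability $2\lambda$ and both weights equal to one. We write $X_k^0,Y_k^0,M_k^0$ for it.
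- *Row leg $e$* has capacity $2C(n_e-b_e+2n/K)$. For each $k$ with $G_{ek}\neq0$, it carries the nonstop itinerary of one type of column $k$ that is not otherwise assigned. This type is even if $G_{ek}=1$ and odd if $G_{ek}=-1$. There are enough types because there are at most $K$ rows.
- A *spare leg* with capacity $T$ carries the remaining nonstop itineraries.

We call the result a *ring network*. It has $K\le N\le13K^2$ and $|\mathcal J|\le9K^2$. The total arrival probability is $10Kn\lambda\le1/2$.

### 4.2. Fares and the Loss of a Policy

For $w\in[0,1]^n$, the fare vector $r(w)$ charges $\kappa_l+4K$ for the connecting itinerary of type $l$, one for its nonstop itinerary, and $w_k$ for local itinerary $k$. We define

$$d_l=\kappa_lC-\kappa_lY_l-\bar Y_l,\qquad u_k=C-Y_k^0,\qquad \Lambda_k=4KC-2\sum_sX_{(k,s)},\qquad D=\sum_ld_l+2K\sum_k\Lambda_k .$$

These quantities are nonnegative, and $\Lambda_k$ counts the unsold seats on ring $k$. Since $\mathbb EX_j=\mathbb EY_j$, the expected revenue of any policy is

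$$C\Big(\sum_l\kappa_l+8K^2n+\sum_kw_k\Big)-\mathbb ED-\sum_kw_k\,\mathbb Eu_k.$$

The same calculation shows that the first term is at least $Z^\theta(r(w))$.

To see that they are equal, we take a binary $y$ with $Gy\ge b$ and set

$$h_k=\begin{cases}1/K&\text{if }y_k=0\\1-1/K&\text{if }y_k=1,\end{cases}\qquad h_{(k,s)}=\begin{cases}h_k&\text{if }s\text{ is even}\\1-h_k&\text{if }s\text{ is odd.}\end{cases}\tag{2}$$

We mix the two offers that are tight in (1) so that $P_l$ averages $\lambda h_l$, and we always offer the local itineraries. The expected load is $C$ on each ring leg and $2K(1-h_k)C+2Kh_kC+C$ on pool leg $k$. On row leg $e$, it is $2C(n_e-(Gh)_e)\le2C(n_e-b_e+n/K)$. This solution is feasible and attains the first term. Therefore, every policy satisfies

$$\text{loss at }r(w)=\mathbb ED+\sum_kw_k\,\mathbb Eu_k.\tag{3}$$

The variability on pool leg $k$ is captured by the martingale

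$$\xi_k(t)=\sum_{l\in\Gamma_k}\big[\kappa_lM_l(t)+\bar M_l(t)\big]+M_k^0(t).$$

Its increment is a random variable with values in $[0,2K]$, minus the conditional mean of that variable. The variable equals $2K$ when we sell the connecting itinerary of type $(k,0)$. It is at most two otherwise, and it is zero unless the local type or a type in $\Gamma_k$ arrives.

We define $d_l(t)$ and $u_k(t)$ by using $\lambda t$ and $Y(t)$ in place of $C$ and $Y$. Since $\sum_{l\in\Gamma_k}\kappa_l=4K$, we have

$$(\text{load on pool leg }k\text{ at }t)+\sum_{l\in\Gamma_k}\kappa_lX_l(t)=(4K+1)\lambda t-\sum_{l\in\Gamma_k}d_l(t)-u_k(t)+\xi_k(t).\tag{4}$$

## 5. THE GAP OF A RING NETWORK

The next proposition shows that each binary solution yields a policy whose loss comes mainly from the support of that solution. The policy does not depend on the fares, which is essential in Section 6.

**PROPOSITION 2:** For every θ and every $y\in\{0,1\}^n$ with $Gy\ge b$, there is a policy with $\mathbb ED\le\sigma/\sqrt K$ and $\mathbb Eu_k\le4\sigma y_k+11\sigma/\sqrt K$ for all $k$.

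**PROOF:** We take $h$ from (2) and first study a rule that ignores the capacities. In period $t+1$, it offers ring type $l$ only the connecting itinerary if $X_l(t)\le\lambda h_lt$, and both itineraries otherwise. It offers local itinerary $k$ if and only if $\xi_k(t)\le u_k(t)$. Under this rule, $d_l(t)=0$ and $u_k(t)\le\max_{t'\le t}\xi_k(t')+\lambda$.

We consider the following processes, of which there are at most $10K^2$:

$$\pm\big[X_l(t)-\lambda h_lt\big],\qquad \xi_k(t)-u_k(t),\qquad \sum_{l\text{ on row leg }e}\big[2X_l(t)+\bar X_l(t)-2\lambda t\big]-\frac{\lambda t}K.\tag{5}$$

Each starts at zero and changes by at most $3K$ per period. Whenever it is positive, its conditional drift is at most $-g$, where $g=\lambda/(2K)$.

We let $B=C^{1/4}$. Suppose that one of the processes exceeds $B$. Since the start of its current positive stretch, its martingale part has risen by at least $B/2+gv$ in some number $v$ of periods. For a fixed interval, Azuma's inequality bounds the probability of such a rise by

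$$\exp\Big(-\frac{(B/2+gv)^2}{72K^2v}\Big)\le\exp\Big(-\frac{Bg}{36K^2}\Big)\le\exp\big(-C^{1/8}/1440\big).$$

There are at most $T^2\le C^4$ intervals. Hence, for $K\ge K_0$, the event $\mathcal G$ that all processes in (5) remain at most $B$ has probability at least $1-C^{-2}$.

Our policy follows the rule through period $T'=T-\lceil3B/\lambda\rceil$, stopping earlier if a process in (5) exceeds $B$. After stopping, it offers nothing. To check feasibility, we take $t\le T'$ at which all processes are at most $B$.

- A ring leg has load at most $\lambda t+2B<C$.
- By (4) and $\sum_{l\in\Gamma_k}\kappa_lh_l=2K$, a pool leg has load at most $(2K+1)\lambda t+(4K+1)B<(2K+1)C$.
- Row leg $e$ has load at most $2C(n_e-b_e+n/K)+C/K+(2n+1)B$, which is below its capacity.

The spare leg cannot run out before the end, so the policy is feasible.

On $\mathcal G$, we have $d_l\le4\kappa_lB$ and $\Lambda_k\le24KB$, so that $D\le88K^3B$. We always have $D\le18K^3C$. Thus $\mathbb ED\le88K^3B+1\le\sqrt C\le\sigma/\sqrt K$.

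If the rule runs for all $T$ periods, then $\mathbb EX_{(k,0)}\le h_kC+B+1\le(y_k+2/K)C$. The description of the increments of $\xi_k$ gives

$$\mathbb E\xi_k^2\le4K^2\,\mathbb EX_{(k,0)}+4(4K+2)C\le4\sigma^2y_k+25\sigma^2/K.$$

By Doob's inequality, $\mathbb E\max_t\xi_k(t)\le4\sigma y_k+10\sigma/\sqrt K$. On $\mathcal G$, the value of $u_k$ under our policy exceeds this maximum by at most $\lambda+4B$. Outside $\mathcal G$, it is at most $C$. The result follows because $4B+2\le\sigma/\sqrt K$. □

We now show that no policy can avoid paying for a sparse approximate solution. We define

$$\nu_\delta(w)=\min\Big\{\sum_{k:\,h_k\ge\delta}w_k\ :\ h\in[0,1]^n,\ (Gh)_e\ge b_e-3n/K\text{ for all }e\Big\}.$$

**PROPOSITION 3:** For every θ, $w\in[0,1]^n$ and $\delta\in[1/K,1]$, we have $\Delta^\theta(r(w))\ge\sigma\sqrt\delta\,\nu_\delta(w)/10$.

**PROOF:** We take an optimal policy, write Δ for its loss and let $H_k=Y_{(k,0)}/C\in[0,1]$. Since $\nu_\delta(w)\le n$, we may assume that $\Delta\le n\sigma$. Then (3) gives $\mathbb ED\le K^2\sqrt C$. We proceed in three steps.

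The first step relates the loss to $\xi_k$. The sum $X_{(k,s)}+X_{(k,s+1)}$ is $C$ minus the unsold seats on leg $(k,s)$. Taking alternating sums, we obtain

$$|X_{(k,s)}-X_{(k,0)}|\le\Lambda_k\ \ (s\text{ even}),\qquad |X_{(k,s)}+X_{(k,0)}-C|\le\Lambda_k\ \ (s\text{ odd}).\tag{6}$$

The left side of (4) at time $T$ is therefore at most $(2K+1)C+2K(C+\Lambda_k)$. It follows that $\xi_k^+\le\sum_{l\in\Gamma_k}d_l+2K\Lambda_k+u_k$. Using $w_k\le1$ and (3), we get

$$\sum_kw_k\,\mathbb E\xi_k^+\le\Delta.\tag{7}$$

The second step relates $\xi_k$ to $H_k$ by a weak type estimate in the manner of Burkholder [3]. In each period, the uncentered increment of $\xi_k$ equals $2K$ with probability $P_{(k,0)}(\mathcal S_t)$, and it equals zero with probability at least $1/2$. Its conditional variance is thus at least $2K^2P_{(k,0)}(\mathcal S_t)$. These variances add up to at least $2\sigma^2H_k$.

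We let $a=\sigma\sqrt{2\delta}\ge2K$. We let $t^*$ be the first time that $|\xi_k(t)|\ge a$, or $T$ if there is none, so that $|\xi_k(t^*)|\le2a$. If $H_k\ge\delta$, then either $|\xi_k(t^*)|\ge a$ or the conditional variances through $t^*$ add up to at least $a^2$. Markov's inequality and optional stopping yield

$$\mathbb P(H_k\ge\delta)\le\frac{\mathbb E|\xi_k(t^*)|}a+\frac{\mathbb E\,\xi_k(t^*)^2}{a^2}\le\frac{3\,\mathbb E|\xi_k|}a=\frac{6\,\mathbb E\xi_k^+}a\le\frac{5\,\mathbb E\xi_k^+}{\sigma\sqrt\delta}.\tag{8}$$

The third step shows that $H$ is often an approximate solution. A type $l$ on a row leg has $\bar X_l=2C-2X_l-d_l+2M_l+\bar M_l$, and we have $X_{(k,0)}=CH_k+M_{(k,0)}$. By (6), the load on row leg $e$ is at least $2C(n_e-(GH)_e)-\Theta$, where $\Theta=D+2\sum_{j}|M_j|$. The capacity of this leg then implies

$$(GH)_e\ge b_e-2n/K-\Theta/(2C).$$

Since $\sum_j\mathbb EM_j^2\le T$, we have $\mathbb E\Theta\le K^2\sqrt C+2\sqrt{|\mathcal J|T}\le28K^2\sqrt C\le C/K$. With probability at least $1/2$, we therefore have $\Theta\le2C/K$, in which case $H$ is feasible in the definition of $\nu_\delta(w)$. Together with (7) and (8), this gives

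$$\frac{\nu_\delta(w)}2\le\sum_kw_k\,\mathbb P(H_k\ge\delta)\le\frac{5\Delta}{\sigma\sqrt\delta}.\qquad\square$$

## 6. A LOWER BOUND ON THE SIZE OF REFINED LINEAR PROGRAMS

We now choose a system for which small linear programs cannot certify that sparse solutions are expensive.

We let $q$ be a large power of 16, $\mathbb F$ be the field with $q$ elements, $\ell=\sqrt q$ and $m=q^{20}$. We take a set $\mathcal V$ of $16q^2$ variables over $\mathbb F$, divided into 16 equal groups. We let $\mathcal R\subset\mathbb F^{16}$ be a Reed–Solomon code of dimension four. Every nonzero word of the dual code $\mathcal R^\perp$ has at least five nonzero entries.

A *clause* $e$ consists of one variable from each group and a vector $\beta_e\in\mathbb F^{16}$. An assignment $z\in\mathbb F^{\mathcal V}$ satisfies the clause if its restriction $z_e$ lies in $\beta_e+\mathcal R$. We let $f(z)$ be the number of violated clauses.

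For $a\in\mathbb F^{\mathcal V}$, we let $|a|$ be the number of nonzero entries and $\chi_a(z)=(-1)^{\operatorname{Tr}(a\cdot z)}$, where Tr is the trace to the field with two elements. Expectations over $z$ are uniform. The next two lemmas are proved in Appendices A and B.

**LEMMA 4:** For large $q$, there are $2q^3$ clauses with the following properties.

(a) For any lists $L_v\subset\mathbb F$ with $\sum_{v}|L_v|\le8q^{11/4}$, some clause cannot be satisfied with values from the lists.

(b) There is a function $\mu=\sum_{|a|\le\ell}\mu_a\chi_a$ with $|\mu_a|\le1$, $\mathbb E\mu=1$ and $\mathbb E[\mu f]=0$, such that $\mathbb E[\mu\phi]\ge0$ for every $\phi\ge0$ that depends on at most $\ell$ variables.

We make $m$ copies of each variable. For a table of values $x\in\mathbb F^{\mathcal V\times[m]}$ and a selection of copies $p\in[m]^{\mathcal V}$, we write $x_p=(x_{v,p_v})_{v\in\mathcal V}$.

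**LEMMA 5:** For large $q$ and the clauses in Lemma 4, the matrix with rows $x$, columns $p$ and entries $f(x_p)-1/q$ has nonnegative rank at least $2^\ell/(2q^4)$.

In the proof of our main result, the tables become policies and the selections become fare vectors.

**PROPOSITION 6:** Let $\gamma=1/20000$. There are ring networks with arbitrarily large $N$, each with a finite set $\mathcal F$ of fare vectors, such that the following statements hold for every positive integer θ.

(a) We have $\Delta^\theta(r)\ge\sqrt\theta\,\max_jr_j$ for all $r\in\mathcal F$.

(b) For every linear programming bound $U$ of size at most $2^{N^\gamma}$, there is $r\in\mathcal F$ with

$$U(r)-V^\theta(r)>(1-N^{-\gamma})\,\big[Z^\theta(r)-V^\theta(r)\big].$$

**PROOF:** Our system has a column $(v,i,\alpha)$ for each $v\in\mathcal V$, $i\in[m]$ and $\alpha\in\mathbb F$. For each clause $e$ and each choice $\mathbf i=(i_v)_{v\in e}$ of copies of its variables, it also has a column $(e,\mathbf i,*)$ and columns $(e,\mathbf i,\omega)$ for $\omega\in\beta_e+\mathcal R$. The rows for $e$ and $\mathbf i$ are

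$$h_{e,\mathbf i,*}+\sum_\omega h_{e,\mathbf i,\omega}\ge1,\qquad h_{v,i_v,\alpha}-\sum_{\omega:\,\omega_v=\alpha}h_{e,\mathbf i,\omega}\ge0\quad\forall\,v\in e,\ \alpha\in\mathbb F.\tag{9}$$

There are $n\le q^{328}$ columns and at most $n$ rows. We build the ring network with $K=n^4$, so that $N\le q^{2625}$ and $N^\gamma\le q^{1/5}$.

Each table $x$ gives a binary solution $y(x)$. We set column $(v,i,x_{v,i})$ to one for all $v$ and $i$. For each $e$ and $\mathbf i$, we read $\omega=(x_{v,i_v})_{v\in e}$. If ω satisfies $e$, then we set $(e,\mathbf i,\omega)$ to one, and otherwise we set $(e,\mathbf i,*)$ to one. The other columns are zero.

Each selection $p$ gives weights $w^p$. They equal $1/(8q^{11/4})$ on the columns $(v,p_v,\alpha)$, one on the columns $(e,p_e,*)$ and zero elsewhere. We let $\mathcal F$ consist of the vectors $r(w^p)$, and we note that

$$w^p\cdot y(x)=2q^{-3/4}+f(x_p).\tag{10}$$

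We let $\delta=1/(64q)\ge3n/K$ and claim that $\nu_\delta(w^p)\ge1$. Suppose that some feasible $h$ has objective value below one. The lists $L_v=\{\alpha:h_{v,p_v,\alpha}\ge\delta\}$ then have total size below $8q^{11/4}$. By Lemma 4(a), there is a clause $e$ for which every satisfying ω has an entry outside the lists. The second set of rows in (9), relaxed by at most δ, gives $\sum_\omega h_{e,p_e,\omega}\le16q\cdot2\delta=1/2$. The first row then gives $h_{e,p_e,*}\ge1/2-\delta\ge\delta$. This column has weight one, which is a contradiction.

Proposition 3 now yields

$$\Delta^\theta(r(w^p))\ge\frac{\sigma}{80\sqrt q}.\tag{11}$$

Part (a) follows because $\sigma=K^{21}\sqrt\theta$ and the largest fare is $6K$.

For part (b), suppose that $U$ has size $R$ and closes a share $q^{-1/5}$ at every $r\in\mathcal F$. We let $I(p)=Z^\theta(r(w^p))-U(r(w^p))$, so that $I(p)\ge\sigma q^{-7/10}/80$ by (11). We let $L(x,p)$ be the loss at $r(w^p)$ of the policy that Proposition 2 assigns to $y(x)$. By (10), the matrix $4\sigma[f(x_p)-1/q]$ is the sum of the three matrices

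$$\sigma\Big[4w^p\cdot y(x)+\frac{12n}{\sqrt K}\Big]-L(x,p),\qquad L(x,p)-I(p),\qquad I(p)-\sigma\Big[8q^{-3/4}+\frac{12n}{\sqrt K}+\frac4q\Big].$$

By (3), the first one equals

$$\Big[\frac\sigma{\sqrt K}-\mathbb ED\Big]+\sum_kw_k^p\Big[4\sigma y_k(x)+\frac{11\sigma}{\sqrt K}-\mathbb Eu_k\Big]+\frac\sigma{\sqrt K}\Big[12n-1-11\sum_kw_k^p\Big].$$

All brackets are nonnegative and the expectations depend only on $x$, so its nonnegative rank is at most $n+2$. The second matrix has nonnegative rank at most $R+|\mathcal J|$ by Lemma 1. The third depends only on $p$. It is nonnegative for large $q$, because $12n/\sqrt K\le1/q$ and $7/10<3/4$.

Lemma 5 gives $R+|\mathcal J|+n+3\ge2^{\sqrt q}/(2q^4)$. For large $q$, this implies $R>2^{q^{1/5}}\ge2^{N^\gamma}$. Since $q^{-1/5}\le N^{-\gamma}$, part (b) follows. □

The size bound does not depend on θ, and τ is polynomial in $N$. Hence, for large $N$, Proposition 6 applies to formulations whose size is polynomial in both $N$ and the number of time periods, such as the one in [14], for all $\theta\le2^{N^{\gamma/2}}$.

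## 7. BOUNDS AND POLICIES COMPUTED IN POLYNOMIAL TIME

The decomposition bounds in [14] use dual solutions that depend on the fares, so they fall outside Section 3. On ring networks, they can be computed in time polynomial in $N$ and θ. The next proposition covers all such methods.

We use the theorem of Dinur et al. [5] that, for every $p\ge3$ and $\eta>0$, it is NP-hard to approximate the size of a minimum vertex cover of a $p$-uniform hypergraph within a factor of $p-1-\eta$.

**PROPOSITION 7:** Fix $\varepsilon\in(0,1)$ and an integer $d\ge0$, and consider ring networks with fares $r(1,\dots,1)$ and $\theta=N^d$. It is NP-hard to approximate $\Delta^\theta$ within a factor of $1/\varepsilon$. Consequently, unless P = NP, no polynomial-time upper bound closes a share ε on all these instances. Unless NP ⊂ BPP, no polynomial-time policy has loss at most $\Delta^\theta/\varepsilon$ on all of them.

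**PROOF:** We take a $p$-uniform hypergraph with $n$ vertices and minimum cover size $\nu\ge1$. We use the rows $\sum_{k\in e}h_k\ge1$, one for each edge, and the smallest admissible $K\ge144n^2$. The network can be constructed in polynomial time.

We let $\delta=1/(2p)$. If $h$ violates each row by at most $3n/K\le1/2$, then $\{k:h_k\ge\delta\}$ is a vertex cover. Propositions 2 and 3 and (3) therefore give

$$\frac{\sigma\nu}{15\sqrt p}\le\Delta^\theta\le\sigma\Big(4\nu+\frac{12n}{\sqrt K}\Big)\le5\sigma\nu.$$

Approximating $\Delta^\theta$ within $1/\varepsilon$ thus approximates ν within $75\sqrt p/\varepsilon$, which is less than $p-2$ for a large constant $p$.

If $U$ closes a share ε, then $Z^\theta-U$ is such an approximation. For a policy, the total revenue is polynomially bounded, so polynomially many simulations estimate its loss within one unit with high probability. If this loss is at most $\Delta^\theta/\varepsilon$, we obtain a randomized constant factor approximation to $\Delta^\theta$. □

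## 8. INDEPENDENT DEMAND AND PARALLEL FLIGHT LEGS

Ring networks have two itineraries in a consideration set and two legs in an itinerary. The next proposition, proved in Appendix C, shows what happens when either number drops to one.

**PROPOSITION 8:** Suppose that either (i) every consideration set has one itinerary, or (ii) every itinerary uses one leg and $\sum_ic_i\le\tau$. For every $\varepsilon\in(0,1)$, there are linear programming bounds $U^\theta$, $\theta=1,2,\dots$, with sizes bounded by a fixed polynomial in $N$ and $1/\varepsilon$, such that for every $r\ge0$,

$$U^\theta(r)-V^\theta(r)\le\varepsilon\,\Delta^\theta(r)+o(\sqrt\theta)\qquad\text{as }\theta\to\infty.$$

This conclusion fails for ring networks. The set $\mathcal F$ in Proposition 6 is finite and does not depend on θ, and the gap on it has order $\sqrt\theta$, so the $o(\sqrt\theta)$ term cannot help.

## 9. CONCLUSIONS

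We showed that the deterministic linear program is nearly as tight, in the worst case, as any linear program with at most $2^{N^\gamma}$ inequalities whose feasible set does not depend on the fares. This happens with one hub, stationary demand and disjoint logit consideration sets of size at most two, and it persists at every scale.

Our networks are degenerate by design, their fares span a wide range, and our exponent γ is very small. The results therefore do not conflict with the numerical gains reported for refined bounds. They show that a guarantee for such gains must use further structure, as in Proposition 8. The best exponents in Proposition 6 remain open, as does the case of a fixed number of logit customer types greater than one.

## APPENDIX A

### Proof of Lemma 4

The construction of μ follows Grigoriev [10], Schoenebeck [20] and Tulsiani [22]. We choose the variables and the vector $\beta_e$ of each clause independently and uniformly.

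For fixed lists, the expected number of assignments from the lists that satisfy a given clause is $q^{-12}$ times the product of the average list sizes in the 16 groups. By the arithmetic-geometric mean inequality, this is at most $q^{-12}(q^{3/4}/2)^{16}=2^{-16}$. There are $2^{16q^3}$ families of lists, so (a) fails with probability at most $2^{16q^3}2^{-32q^3}$.

A set of $t$ clauses has $16t$ positions. We call a position a *repeat* if its variable occurs in an earlier clause of the set. The probability that some set of $t\le3\ell$ clauses has at least $2t$ repeats is at most

$$\sum_{t=1}^{3\ell}\binom{2q^3}t2^{16t}\Big(\frac t{q^2}\Big)^{2t}\le\sum_{t=1}^{3\ell}\Big(\frac{2^{19}t}q\Big)^t,$$

which tends to zero. We fix clauses that satisfy (a) and contain no such set.

A *combination* η assigns a word $\eta_e\in\mathcal R^\perp$ to each clause. Its weight is the number of nonzero words. We let $a(\eta)\in\mathbb F^{\mathcal V}$ be the sum of the words, each placed on the variables of its clause, and we let $s(\eta)=(-1)^{\operatorname{Tr}\sum_e\eta_e\cdot\beta_e}$.

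If η has weight $t$ with $1\le t\le3\ell$, then it has at least $5t$ nonzero positions. Fewer than $4t$ positions of these $t$ clauses share a variable with another one. Hence

$$|a(\eta)|>t.\tag{12}$$

In particular, $a(\cdot)$ is injective on the combinations of weight at most $\ell$. We define $\mu=\sum s(\eta)\chi_{a(\eta)}$, summing over η with weight at most $\ell$ and $|a(\eta)|\le\ell$. Then $|\mu_a|\le1$ and $\mathbb E\mu=1$.

We let $S$ be a set of at most $\ell$ variables. By (12), the combinations of weight at most $\ell$ for which $a(\eta)$ is supported in $S$ are closed under addition. The conditional expectation $\mathbb E[\mu\mid z_S]$ is the sum over this group of the character $\eta\mapsto s(\eta)\chi_{a(\eta)}(z)$. It is therefore nonnegative, and it vanishes unless the character is trivial.

Nonnegativity gives the last assertion in (b). If $S$ is the set of variables of clause $e$, then the group contains every combination supported on $e$. Triviality of the character then forces $z_e\in\beta_e+\mathcal R$. Hence $\mathbb E[\mu f]=0$. □

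## APPENDIX B

### Proof of Lemma 5

This is a large alphabet version of the lifting theorem in [11], combining the selection of copies in [4] with the partition in [9]. We use the hypercontractive inequality [18]: a multilinear polynomial $F$ of degree $i$ in independent uniform signs satisfies $\|F\|_q\le q^{i/2}\|F\|_2$.

It suffices to show that, for uniform $x$ and $p$ and all sets $\mathcal X$ and $\mathcal P$,

$$\mathbb E\big[\mu(x_p)\,\mathbf 1(x\in\mathcal X)\,\mathbf 1(p\in\mathcal P)\big]\ge-2^{-\ell}.\tag{13}$$

Indeed, suppose that the matrix is a sum of $R$ nonnegative rank one terms. Each term is at most $2q^3$, so it is $2q^3$ times a convex combination of indicators of sets $\mathcal X\times\mathcal P$. Since $x_p$ is uniform, multiplying by $\mu(x_p)$ and taking expectations gives $-1/q\ge-2q^3R\,2^{-\ell}$, as required.

We first partition $\mathcal P$. As long as the remaining set has measure above $m^{-\ell/4}$, we choose a maximal $I\subset\mathcal V$ for which some value of $p_I$ has probability at least $m^{-|I|/2}$ within that set. We remove the elements with this value as one piece.

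The measure of the piece is above $m^{-\ell/4-|I|/2}$ and at most $m^{-|I|}$, so $|I|<\ell/2$. By maximality, for every $S$ disjoint from $I$, each value of $p_S$ has probability at most $m^{-|S|/2}$ within the piece. We discard the final remainder, whose measure is at most $q^{-5\ell}$.

For each piece, we split $\mathcal X$ according to the value $\alpha\in\mathbb F^I$ of $(x_{v,p_v})_{v\in I}$, and we discard the parts with measure below $q^{-6\ell}$. All discarded pairs $(x,p)$ together have measure at most $2q^{-5\ell}$. At most $(16q^3)^i$ vectors have $|a|\le i$, so $|\mu|\le q^{4\ell}$. The discarded pairs thus contribute at least $-2q^{-\ell}$ to (13).

On a remaining product of a part and a piece, the density of $z=x_p$ relative to the uniform distribution is

$$q^{|I|}\,\mathbf 1(z_I=\alpha)\Big[1+\sum_{a\ne0}c_a\chi_a(z)\Big].\tag{14}$$

Here, $a$ ranges over the vectors supported outside $I$, and $c_a$ is the mean of $\chi_a(x_p)$ on the product.

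To bound $c_a$, we let $F(x)$ be the mean of $\chi_a(x_p)$ over $p$ in the piece. For uniform $x$, this is a multilinear polynomial of degree $|a|$ in the independent uniform signs $(-1)^{\operatorname{Tr}(a_vx_{v,i})}$ with $a_v\ne0$. Its coefficients are probabilities that add up to one and are at most $m^{-|a|/2}$. Hence $\|F\|_2\le m^{-|a|/4}=q^{-5|a|}$. Hölder's inequality and hypercontractivity give, for large $q$,

$$|c_a|\le q^{6\ell/q}\|F\|_q\le2q^{-9|a|/2},\qquad\text{so that}\qquad\sum_{|a|=i}|c_a|\le(8q)^{-i}.$$

The terms of the bracket in (14) with $|a|\le\ell/2$, together with the constant, can be written as $(1-\sum|c_a|)+\sum(|c_a|+c_a\chi_a)$. After multiplication by $\mathbf 1(z_I=\alpha)$, each summand is nonnegative and depends on at most $\ell$ variables. Its expectation against μ is nonnegative by Lemma 4(b).

For the other terms, we note that $\mathbf 1(z_I=\alpha)$ is an average of signed characters, so $|\mathbb E[\mu\,\mathbf 1(z_I=\alpha)\chi_a]|\le1$. These terms contribute at least $-q^{\ell/2}(8q)^{-\ell/2}=-8^{-\ell/2}$. Averaging over the products, the left side of (13) is at least $-8^{-\ell/2}-2q^{-\ell}\ge-2^{-\ell}$. □

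## APPENDIX C

### Proof of Proposition 8

By Gallego, Ratliff, and Shebalov [7], $Z^1(r)$ is the maximum of $r\cdot x$ over $x\ge0$ subject to $Ax\le c$ and

$$\frac{\rho_0^l}{\rho_j}\,x_j+\sum_{j'\in\mathcal J_l}x_{j'}\le\tau\lambda_l\qquad\forall\,l,\ j\in\mathcal J_l.$$

In case (i), we rescale the latter constraints to read $x_j\le\tau P_j(\{j\})$. We let $v^0>0$ be the right side of these $N$ constraints and $z(r,v)$ be the optimal value with right side $v$. We let $\Pi(r)$ be the polytope of optimal dual solutions at $v^0$, and we set $\phi_r(\xi)=-\min_{\pi\in\Pi(r)}\pi\cdot\xi$. Vectors indexed by legs or by itineraries are padded with zeros when needed. Weak duality gives

$$z(r,\theta v^0+\xi)\le Z^\theta(r)-\phi_r(\xi).\tag{15}$$

A basis that is infeasible at $v^0$ is also infeasible nearby. Hence (15) holds with equality when $\xi/\theta$ lies in a ball that does not depend on $r$. It follows that $\phi_r(\xi)$ is jointly continuous. It is also Lipschitz in ξ, uniformly over $\|r\|_1=1$.

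We first find a centered Gaussian vector $g$, independent of $r$, such that $\Phi(r)=\mathbb E\phi_r(g)$ satisfies

$$\Delta^\theta(r)\ge\Phi(r)\sqrt\theta-\eta_\theta\|r\|_1,\qquad \Delta^\theta(r)\le\Phi(r)\sqrt\theta+o(\sqrt\theta),\tag{16}$$

where $\eta_\theta=o(\sqrt\theta)$ does not depend on $r$. We then replace $g$ by a sample.

*Case (i).* We let ξ be the centered vector of total requests and $g$ be the limit in distribution of $\xi/\sqrt\theta$. The hindsight bound is $\mathbb Ez(r,\theta v^0+\xi)$, and (15) is an equality outside an event of exponentially small probability. By the central limit theorem and the uniform Lipschitz property, this bound equals $Z^\theta(r)-\Phi(r)\sqrt\theta+o(\sqrt\theta)$, uniformly over $\|r\|_1=1$. It is at least $V^\theta(r)$, and for fixed $r$ it exceeds $V^\theta(r)$ by $O(1)$; see [23]. This proves (16).

*Case (ii).* We give $g$ the covariance $\operatorname{diag}(c)-cc^\top/\tau$, which is positive semidefinite because $\sum_ic_i\le\tau$. Under any policy, $Y$ is feasible for the right side $\theta v^0-AM$. By (15), the loss is at least $\mathbb E\phi_r(-AM)$.

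We claim that $\mathbb E\phi_r(-AM)/\sqrt\theta\to\Phi(r)$ along any policies whose loss at $r$ is $o(\theta)$. We let π be the vector of leg prices at a vertex of $\Pi(r)$ and $R_\pi(\mathcal S)=(r-A^\top\pi)\cdot P(\mathcal S)$. By duality, the loss equals

$$\mathbb E\big[\pi\cdot(\theta c-AX)\big]+\mathbb E\sum_t\Big[\max_{\mathcal S}R_\pi(\mathcal S)-R_\pi(\mathcal S_t)\Big].$$

Thus $(AY)_i/\theta\to c_i$ in probability whenever $\pi_i>0$ at some vertex. Moreover, in all but an expected $o(\theta)$ periods, $\mathcal S_t$ maximizes $R_\pi$ for every vertex.

We let δ and δ′ be differences of such price vectors. Since $\pi\cdot c+\tau\max R_\pi$ is the same at all vertices, we have $\delta\cdot AP(\mathcal S_t)=\delta\cdot c/\tau$ in these periods. Each sale uses one leg, so the conditional covariances of $\delta\cdot AM$ and $\delta'\cdot AM$ add up to

$$\sum_i\delta_i\delta_i'(AY)_i-\sum_t\big(\delta\cdot AP(\mathcal S_t)\big)\big(\delta'\cdot AP(\mathcal S_t)\big).$$

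After division by θ, this converges in probability to the covariance of $\delta\cdot g$ and $\delta'\cdot g$. Apart from a linear term, which has mean zero, $\phi_r(\xi)$ depends only on the finitely many products $\delta\cdot\xi$. The martingale central limit theorem and the bound $\mathbb E|AM|^2=O(\theta)$ prove the claim.

Suppose that the first part of (16) fails. Then there are $\eta>0$ and unit vectors $r_\theta\to r$, along a subsequence, with $\Delta^\theta(r_\theta)\le(\Phi(r_\theta)-\eta)\sqrt\theta$. The optimal policies for $r_\theta$ have loss $o(\theta)$ at $r$. The claim and the joint continuity of φ give $\Delta^\theta(r_\theta)\ge(\Phi(r)-o(1))\sqrt\theta$, which is a contradiction.

For the second part, we re-solve once, following the idea in [19]. We fix $\alpha\in(0,1)$ and let $\theta'=\lceil\alpha\theta\rceil$. For $(\theta-\theta')\tau$ periods, we draw the offers independently from an optimal deterministic solution, and we let $M'$ be the martingale at the end of this phase. Outside an event of exponentially small probability, no leg runs out, the remaining capacities are at least $\theta'c-AM'\ge\theta'c/2$, and the remaining deterministic value is at least $Z^{\theta'}(r)-\phi_r(-AM')$.

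We then draw the offers from an optimal solution of the remaining problem and stop when a leg runs out. The number of periods lost is at most a constant times the largest deviation of a load from its mean. By Doob's inequality, this costs $O(\sqrt{\theta'})$, with a constant independent of α. The claim gives $\mathbb E\phi_r(-AM')\le(\Phi(r)+o(1))\sqrt\theta$. Letting α tend to zero after θ tends to infinity completes the proof of (16).

*Sampling.* The function $\psi_r(\xi)=[\phi_r(\xi)+\phi_r(-\xi)]/2$ is a seminorm with $\mathbb E\psi_r(g)=\Phi(r)$. We write $g$ as a linear image of a standard normal vector $\tilde g\in\mathbb R^N$. Then $\psi_r(g)$ is a maximum of terms $|u\cdot\tilde g|$, each with mean $\sqrt{2/\pi}\,|u|\le\Phi(r)$. Hence $\psi_r(g)\le2\Phi(r)|\tilde g|$.

For fixed $v$, the value $z(r,v)$ is a maximum of at most $4^N$ linear functions of $r$. By the equality case of (15), whether $\psi_r(\xi)>t$ for a given ξ is determined by the signs of $2^{O(N)}$ linear functions of $(r,t)$. Counting the cells of a hyperplane arrangement, the sets $\{\psi_r>t\}$ cut out at most $(S\,2^{O(N)})^{N+1}$ subsets of any $S$ points. Their Vapnik–Chervonenkis dimension is therefore $O(N^2)$.

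For a class of dimension $d$, the expected largest difference between true probabilities and frequencies in $S$ independent samples is $O(\sqrt{d/S})$; see [24]. We choose $B=O(\sqrt N+\sqrt{\log S})$ so that $\mathbb P(|\tilde g|>B)$ and $\mathbb E(|\tilde g|-B)^+$ are at most $1/(3S)$. There is then a sample $g_1,\dots,g_S$ in which every $|\tilde g_s|\le B$ and every set $\{\psi_r>t\}$ has frequency within $O(N/\sqrt S)$ of its probability. Integrating over $t$, we obtain for some $S$ polynomial in $N$ and $1/\varepsilon$ that

$$\Big|\frac1S\sum_s\psi_r(g_s)-\Phi(r)\Big|\le\Big[O\Big(\frac{BN}{\sqrt S}\Big)+\frac1S\Big]\Phi(r)\le\varepsilon\,\Phi(r)\qquad\forall\,r\ge0.$$

For large θ, we define

$$U^\theta(r)=\frac1{1+\varepsilon}\Big[\varepsilon Z^\theta(r)+\frac1{2S}\sum_{s}\sum_{\pm}z\big(r,\theta v^0\pm\sqrt\theta\,g_s\big)\Big]+\eta_\theta\sum_jr_j.$$

This is the value of one linear program with at most $2N(2S+1)$ inequalities, none of which involves $r$. By the equality case of (15),

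$$\frac{1-\varepsilon}{1+\varepsilon}\,\Phi(r)\sqrt\theta\ \le\ Z^\theta(r)-U^\theta(r)+\eta_\theta\|r\|_1\ \le\ \Phi(r)\sqrt\theta.$$

With (16), the right inequality gives $U^\theta\ge V^\theta$, and the left one gives $U^\theta-V^\theta\le2\varepsilon\Delta^\theta+o(\sqrt\theta)$. We replace ε by ε/2 and take $U^\theta=Z^\theta$ for the finitely many remaining θ. □
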